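\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\Cg}{C^{\circ}}
\newcommand{\tpi}{\widetilde{\pi}}
\newcommand{\tM}{\widetilde{M}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{claim}{Claim}[theorem]
\newenvironment{claimproof}{\noindent\textit{Proof.}}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Hierarchical clustering under noisy max stability}
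\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Answering a question of Balcan, Liang and Gupta, we find the exact amount of redundancy that makes max stable clusterings recoverable in the presence of outliers and corrupted similarities. Polynomial time suffices when the redundancy exceeds the total noise by a logarithmic factor, and no constant factor suffices unless $\mathsf{NP}=\mathsf{RP}$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Hierarchical clustering turns pairwise similarities into a tree of nested groups. In~\cite{BBV} the authors treat this as a learning problem: there is an unknown target clustering, and an algorithm succeeds if some pruning of its tree is close to the target. One then asks which relations between the similarities and the target make success possible. The simplest is \emph{strict separation}, under which each point is more similar to every member of its cluster than to any other point. A much weaker one is \emph{max stability}, under which the strongest link leaving any proper part of a cluster stays in that cluster. Max stability allows long and thin clusters, and it is necessary and sufficient for single linkage to succeed.

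Both properties can be destroyed by one outlier. In~\cite{BLG} the authors relax strict separation to the \emph{good neighborhood property}, which permits a set of arbitrary bad points and, for each remaining point, a number of misleading neighbors. They give an efficient algorithm for this property and for a weaker variant in which it is required of most points of each local neighborhood. They close by asking for an analysis of a noisy version of max stability, or of a related property based on averages. Their arguments rely on points whose nearest neighbors make up nearly a whole cluster, and a max stable cluster need not have any such point. Robust forms of single linkage are known for samples from a density~\cite{CDKL}, but those guarantees use the geometry of the ambient space and do not cover arbitrary similarities.

We answer the question for max stability. It was posed without a definition, so we first supply one. We allow $b$ bad points and $a$ misleading links at each good point. A cluster has \emph{redundancy} $(p,q)$ if it stays connected after losing any $q$ points and any $p$ links at each point. When all four numbers vanish we get max stability back. We prove that the threshold for recovery is exactly $(p,q)=(a,b)$. At the threshold, one tree classifies every good point correctly, for all admissible targets at once. If $p<a$ or $q<b$, an error of $1/7$ can be forced.

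The computational picture depends on the type of noise. If $a=0$, the threshold is attained in polynomial time. For general $a$, on $n$ points and with $t=a+b$, we give a polynomial time algorithm that needs redundancy $O(t\log(2n/t))$. In the units of~\cite{BLG}, where $a=\alpha n$ and $b=\nu n$, the overhead is $O(\log\frac{2}{\alpha+\nu})$, and the exponent of the running time does not depend on $\alpha$ or $\nu$. An unbounded overhead cannot be avoided: with no bad points and one misleading link per point, no constant redundancy permits efficient recovery unless $\mathsf{NP}=\mathsf{RP}$.

Several of our tools come from earlier work. Clustering each threshold graph by means of a fixed family of subgraphs is the representable, or motivic, approach of~\cite{CM,MP}, and highly connected subgraphs were studied in~\cite{Matula}. Merging groups whose random walks have similar distributions is the principle of Walktrap~\cite{PL}. Our analysis of such a rule adapts the entropy method for random walks~\cite{KV,BDKY}. The hardness proof uses the long code~\cite{BGS} with decoding by juntas as in~\cite{AGH} and, like~\cite{BK}, needs no PCP theorem. Cuts with few edges at each vertex have also been studied for their own sake. Deciding whether a graph has a cut that is a matching is NP-complete~\cite{Chvatal}, and~\cite{CGS} gives an $O(\sqrt n)$-approximation for minimizing the largest degree of an $s$--$t$ cut. Those results do not assume that the two sides of the cut are themselves hard to cut.

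\subsection*{Structure of the paper.} Section~\ref{sec:background} fixes the clustering model. In Section~\ref{sec:noisy} we define noisy max stability and relate it to adversarial corruption and to good neighborhoods. Section~\ref{sec:threshold} determines the exact threshold. Section~\ref{sec:walks} contains the polynomial time algorithm, and Section~\ref{sec:hardness} the hardness result.

\section{Background and notation}\label{sec:background}

Throughout, $S$ is a set of $n$ points. A \emph{similarity} is a symmetric real function $K$ on pairs of distinct points of $S$. No triangle inequality is assumed. The \emph{threshold graph} $G_\theta$ has vertex set $S$ and an edge $xy$ whenever $K(x,y)\geq\theta$. It is enough to consider $\theta=+\infty$ and the values taken by $K$; we call these the \emph{levels}. The subgraph of $G$ induced on $U$ is $G[U]$. We regard a graph as a similarity with values in $\{0,1\}$.

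A \emph{hierarchy} is a family of non-empty subsets of $S$ that contains $S$ and all singletons, and in which any two members are nested or disjoint. A \emph{pruning} is a partition of $S$ into members of the hierarchy. A \emph{target} is a partition of $S$, whose blocks are called \emph{clusters}. Given a one-to-one matching of some clusters with members of a pruning, a point is \emph{misclassified} unless it lies in the member matched to its cluster. The \emph{error} of the pruning is the least fraction of misclassified points over all matchings.

A target is \emph{max stable}~\cite{BBV} if for every cluster $C$ and every non-empty $A\subsetneq C$,
\[
\max_{x\in A,\;y\in C\setminus A}K(x,y)>\max_{x\in A,\;y\notin C}K(x,y).
\]

\begin{remark}\label{rem:components}
A target is max stable if and only if each cluster $C$ is a connected component of $G_{\theta_C}$ for some level $\theta_C$. The ``if'' part is immediate. Conversely, let $\theta_C$ be the largest level at which $G_\theta[C]$ is connected. If $|C|>1$, then $C$ splits into two parts between which the largest similarity is $\theta_C$. Applying max stability to each part shows that no edge of $G_{\theta_C}$ leaves $C$.
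\end{remark}

For distributions on $S$ we write $\tv$ for total variation distance, $H$ for entropy and $\KL$ for relative entropy, with natural logarithms. If $\mu=\sum_iw_i\mu_i$ is a mixture, then the definitions and Pinsker's inequality give
\begin{equation}\label{eq:entropy}
H(\mu)=\sum_iw_i\big(H(\mu_i)+\KL(\mu_i\,\|\,\mu)\big)\geq\sum_iw_i\big(H(\mu_i)+2\,\tv(\mu_i,\mu)^2\big).
\end{equation}

\section{Noisy max stability}\label{sec:noisy}

The letters $a,b,p,q$ denote non-negative integers.

\begin{definition}
A \emph{$(p,q)$-split} of a graph is a pair of disjoint non-empty vertex sets $A,A'$ that cover all but at most $q$ vertices, such that each vertex of either set has at most $p$ neighbors in the other. A graph is \emph{$(p,q)$-robust} if it has more than $q$ vertices and no $(p,q)$-split.
\end{definition}

Thus a robust graph stays connected when we delete $q$ vertices and a set of edges of maximum degree $p$. Robustness is preserved when $p$ or $q$ is lowered, and $(0,0)$-robust means connected.

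\begin{example}\label{ex:cliques}
A clique with at least $2p+q+1$ vertices cannot meet both sides of a $(p,q)$-split, since one side contains more than $p$ of its vertices. Hence a graph covered by a sequence of such cliques, with consecutive ones sharing more than $q$ vertices, is $(p,q)$-robust.
\end{example}

\begin{definition}\label{def:stable}
A target is \emph{$(a,b;p,q)$-stable} for $K$ if there is a set $B$ of at most $b$ points, called \emph{bad}, with the following property. For each cluster $C$, the set $\Cg\coloneqq C\setminus B$ of its \emph{good} points has more than $2b$ elements, and there is a level $\theta_C$ such that:
\begin{itemize}
\item[(N)] in $G_{\theta_C}$, each point of $\Cg$ has at most $a$ good neighbors outside $C$, and each good point outside $C$ has at most $a$ neighbors in $\Cg$;
\item[(R)] the graph $G_{\theta_C}[\Cg]$ is $(p,q)$-robust.
\end{itemize}
We call $(a,b)$ the \emph{noise} and $(p,q)$ the \emph{redundancy}. A hierarchy \emph{recovers} the target if it has a pruning with exactly one member for each cluster $C$, and this member contains $\Cg$. Such a pruning has error at most $b/n$.
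\end{definition}

By Remark~\ref{rem:components}, $(0,0;0,0)$-stability is max stability. Our algorithms receive $K$, $a$ and $b$. They do not know $B$, the number of clusters, or the levels $\theta_C$, which may vary from one cluster to another.

\begin{example}[Adversarial corruption]
Take a max stable target whose clusters have more than $2b$ points and are $(p+a,q)$-robust at their levels. Let an adversary change the similarity of any set of pairs that has at most $a$ pairs at each point, and then add $b$ points with arbitrary similarities and labels. The result is $(a,b;p,q)$-stable.

For instance, start with the two rows $\{1,\dots,N\}\times\{0\}$ and $\{1,\dots,N\}\times\{w\}$ in the plane, where $N\geq w$ and $K$ is minus the distance. At level $-(w-1)$ the rows are the connected components. By Example~\ref{ex:cliques} they are $(\rho,\rho)$-robust if $\rho\geq1$ and $w\geq3\rho+1$. When $N$ is much larger than $w$, about half of the $N$ nearest neighbors of every point lie in the wrong row. This instance is therefore far from having good neighborhoods, even before it is corrupted.
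\end{example}

\begin{example}[Good neighborhoods]\label{ex:goodnbhd}
Let each point rank $S$ by similarity, with itself first. The good neighborhood property of~\cite{BLG} says that, after removing at most $b$ bad points, all but $a$ of the first $|\Cg|$ points in the ranking of each $x\in\Cg$ lie in $C$. Put $t=a+b$, and assume that $|\Cg|>4t$ for all $C$. Let $N_r(x)$ be the first $r$ points of $S$ in the ranking of $x$. Then $|N_r(x)\setminus\Cg|\leq t$ for $x\in\Cg$ and $r\leq|\Cg|$. Comparing shared neighbors as in~\cite{BLG}, define the symmetric function
\[
d(x,y)\coloneqq\min\big\{r>4t\;\big|\;|N_r(x)\setminus N_r(y)|\leq2t\big\}.
\]
If $x,y\in\Cg$, then $r=|\Cg|$ is admissible, so $d(x,y)\leq|\Cg|$. Now let $x\in\Cg$, let $y$ be a good point outside $C$, and let $4t<r\leq|\Cg|$. The set $N_r(y)$ has more than $3t$ points in the cluster of $y$, and at most $t$ of them are in $N_r(x)$. So $d(x,y)>|\Cg|$. Hence, for the similarity $-d$, there is a level at which $\Cg$ is a clique with no other good neighbors, and the target is $(0,b;0,b)$-stable.
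\end{example}

Both of our constructions are \emph{agglomerations}. An agglomeration starts from the partition of $S$ into singletons and visits the levels in decreasing order. At each level it performs some number of \emph{merges}, each of which replaces two or more parts by their union. Given a target as in Definition~\ref{def:stable}, we say that a set is \emph{pure for $C$} if its good points are all in $C$ or all outside $C$. Notice that (N) also holds at every level above $\theta_C$.

\begin{lemma}\label{lem:agglomeration}
From $b$ and an agglomeration one can compute, in polynomial time, a hierarchy that recovers every $(a,b;p,q)$-stable target whose clusters $C$ all satisfy:
\begin{enumerate}
\item every part formed up to the end of level $\theta_C$ is pure for $C$;
\item at the end of level $\theta_C$, some part $P_C$ contains $\Cg$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $n>b$. Call a set \emph{large} if it is $S$, or if it occurs as a part and has more than $b$ points. Any two large sets are nested or disjoint. For each $x$, choose a minimal large set $\sigma(x)$ inside the smallest large set containing $x$. For large $P$ put $\widehat P\coloneqq\{x\mid\sigma(x)\subseteq P\}$, so that $P\subseteq\widehat P$. The sets $\widehat P$ and the singletons form a hierarchy.

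Each $P_C$ is large, and its set of good points is exactly $\Cg$. Thus no two of these sets are nested, and so they are disjoint. A minimal large set contains a good point, so it meets some $P_C$, and by minimality it is contained in that $P_C$. The sets $\widehat{P}_C$ therefore partition $S$.
\end{proof}

\section{The redundancy threshold}\label{sec:threshold}

We first record an obstruction that will be used twice.

\begin{lemma}\label{lem:three}
Let $X_0,X_1,X_2\subseteq S$ be disjoint sets of a common size $s\geq2n/7$. Say that a set \emph{selects} $i\in\{1,2\}$ if it contains more than half of $X_0$, more than half of $X_i$, and less than half of $X_{3-i}$.
\begin{enumerate}
\item No hierarchy has both a member that selects $1$ and a member that selects $2$.
\item If a cluster contains $X_0\cup X_i$ and misses $X_{3-i}$, then every pruning of error less than $1/7$ has a member that selects $i$.
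\end{enumerate}
\end{lemma}

\begin{proof}
(1) Two such sets meet in $X_0$, and neither contains the other.

(2) Under an optimal matching, fewer than $s/2$ points are misclassified. So the cluster is matched to some member $U$. All points of $(X_0\cup X_i)\setminus U$ and of $X_{3-i}\cap U$ are misclassified, and hence $U$ selects $i$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $p<a$ or $q<b$. There are arbitrarily large graphs with two $(a,b;p,q)$-stable targets such that, for any hierarchy, all prunings have error at least $1/7$ against one of the two.
\end{theorem}

\begin{proof}
Take disjoint cliques $X_0,X_1,X_2$ of size $s$, where $s$ is large in terms of $a,b,p,q$.

If $p<a$, join $X_0$ to each of $X_1$ and $X_2$ by an $a$-regular bipartite graph. For $i=1,2$ consider the target $\{X_0\cup X_i,\,X_{3-i}\}$, with no bad points. Condition (N) holds, and the clique $X_{3-i}$ is robust. By Example~\ref{ex:cliques}, a $(p,q)$-split of $X_0\cup X_i$ would have one side in $X_0$ and the other in $X_i$. Since $s>aq$, some vertex of $X_0$ would be covered by the split together with all of its $a>p$ neighbors in $X_i$. So there is no such split, and (R) holds.

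If $q<b$, add instead two sets $B_1,B_2$ of $b$ points each, and make $X_0\cup B_i$ and $X_i\cup B_i$ cliques for $i=1,2$. Consider the target $\{X_0\cup B_i\cup X_i,\;X_{3-i}\cup B_{3-i}\}$, with bad set $B_{3-i}$. No edge joins good points of different clusters, and (R) follows from Example~\ref{ex:cliques}.

In both cases Lemma~\ref{lem:three} applies.
\end{proof}

\begin{remark}\label{rem:literal}
The case $(a,b;p,q)=(0,1;0,0)$ shows that it is not enough to require max stability after the removal of a single outlier. The same example rules out the analogous relaxation of average stability. Indeed, on the good points, the average similarity between two complementary parts of a cluster is positive, while all similarities between clusters are zero.
\end{remark}

The bound of Theorem~\ref{thm:lower} is exact.

\begin{theorem}\label{thm:threshold}
From $K$, $a$ and $b$ one can construct a hierarchy that recovers every $(a,b;a,b)$-stable target. If $a=0$, the construction takes polynomial time.
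\end{theorem}

\begin{proof}
We define an agglomeration in which each part is a singleton or has more than $2b$ points. At level $\theta$, call $U$ \emph{robust} if $G_\theta[U]$ is $(a,b)$-robust. Let $\mathcal U_\theta$ be any family of robust sets such that every robust set lies in one of its members. For $U\in\mathcal U_\theta$, let $U^*$ be the union of the singleton parts contained in $U$ and the parts that share more than $b$ points with $U$. If $U^*$ has more than $2b$ points and is not already a part, merge it into one. Move to the next level when no such merge remains.

Fix a cluster $C$ of an $(a,b;a,b)$-stable target, and let $\theta\geq\theta_C$. Each robust set $U$ is pure for $C$, since otherwise its good points inside and outside $C$ would form an $(a,b)$-split, by (N). A part that shares more than $b$ points with $U$ shares a good point with it. So if all current parts are pure, then $U^*$ is pure. This proves condition (1) of Lemma~\ref{lem:agglomeration} by induction.

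At the end of level $\theta_C$, choose $U\in\mathcal U_{\theta_C}$ containing $\Cg$. A part that meets $\Cg$ is either a singleton in $U$, or is pure with more than $2b$ points and so has more than $b$ points in $\Cg$. Thus $U^*\supseteq\Cg$. Since $|\Cg|>2b$ and no merge remains, $U^*$ is a part. This is condition (2).

Finally, let $a=0$. We compute $\mathcal U_\theta$ recursively, starting from $U=S$ and discarding sets with at most $b$ points. Using maximum flow, look for a $(0,b)$-split $A,A'$ of $G_\theta[U]$. If there is none, put $U$ in $\mathcal U_\theta$. Otherwise recurse on $U\setminus A$ and $U\setminus A'$; every robust subset of $U$ lies in one of these. Give $U$ the weight $|U|-b\geq1$. Both new sets are smaller than $U$, and their sizes add up to at most $|U|+b$. So the total weight of those that are kept is at most the weight of $U$. The recursion therefore has depth at most $n$ and keeps at most $n$ sets at each depth.
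\end{proof}

By Example~\ref{ex:goodnbhd}, the polynomial case of this theorem already covers the good neighborhood property.

\section{Linkage by random walks}\label{sec:walks}

For $a>0$ we replace the search for robust sets by a random walk on the current parts. A short walk is unlikely to cross the boundary of a cluster, so parts with similar walks can be merged safely. If no merge is available inside an unfinished cluster, the walk gains entropy at every step, and this cannot go on for long.

Assume that $t\coloneqq a+b$ satisfies $1\leq t\leq n$, and put
\[
J\coloneqq\lceil12\ln(n/t)\rceil+1,\qquad m\coloneqq25\,tJ.
\]
Each part will be a singleton or have at least $2m$ points.

\begin{definition}\label{def:walk}
For a part $P$ at level $\theta$, with neighbors taken in $G_\theta$, let
\begin{align*}
\In(P)&\coloneqq\{x\in P\mid x\text{ has at least $4m$ neighbors outside }P\},\\
\Out(P)&\coloneqq\{y\notin P\mid y\text{ has at least $4m$ neighbors in }P\}.
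\end{align*}
A \emph{step} from $P$ is given by the first of the following cases that applies. All choices are uniform.
\begin{enumerate}
\item If $|\In(P)|\geq\min\{|P|,m\}$, choose $x\in\In(P)$, then choose a neighbor $y$ of $x$ outside $P$, and go to the part containing $y$.
\item If $|\Out(P)|\geq4m$, choose $y\in\Out(P)$ and go to the part containing $y$.
\item Otherwise stay at $P$. In this case $P$ is called \emph{idle}.
\end{enumerate}
Let $M(P,Q)$ be the probability of a step from $P$ to $Q$. Let $\pi_P^0$ be the uniform distribution on $P$, and define distributions on $S$ by
\[
\pi_P^{j+1}\coloneqq\sum_QM(P,Q)\,\pi_Q^j.
\]
For $0\leq j\leq J$, the \emph{ball} $\ball(P,j)$ is the set of parts $Q$ such that $\tv(\pi_Q^i,\pi_P^j)\leq2/5$ for some $0\leq i\leq J$.
\end{definition}

Thus $\pi_P^j$ is the law of a uniform point of the part reached after $j$ steps. Notice that $P\in\ball(P,j)$, and that in cases (1) and (2) any given point is chosen as $y$ with probability at most $1/(4m)$.

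\begin{definition}
\emph{Walk linkage} is the following agglomeration. As long as some ball has at least two parts and covers at least $2m$ points, merge the parts of one such ball and recompute the walk. When there is no such ball, move to the next level.
\end{definition}

\begin{theorem}\label{thm:main}
Walk linkage, followed by Lemma~\ref{lem:agglomeration}, runs in deterministic polynomial time. The resulting hierarchy recovers every $(a,b;p,q)$-stable target with
\[
\min\{p,q\}\geq4500\,t\ln(2n/t).
\]
\end{theorem}

\begin{proof}
There are $O(n^2)$ levels and fewer than $n$ merges. Computing all balls for one partition takes $O(n^3J^2)$ arithmetic operations, on rationals whose denominators divide $(n!)^{2J+1}$. So the running time is polynomial.

Fix a cluster $C$ of such a target. We check the two conditions of Lemma~\ref{lem:agglomeration}. Call a part \emph{inner} if it meets $\Cg$, and \emph{outer} if it contains a good point outside $C$. A part is pure for $C$ exactly when it is not both.

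\begin{claim}\label{cl:leak}
Suppose that $\theta\geq\theta_C$ and that all parts are pure. A step from an inner part leads to an inner part with probability at least $1-1/(20J)$. The same holds for outer parts.
\end{claim}

\begin{claimproof}
Let $P$ be inner, so that $P\subseteq\Cg\cup B$. There is nothing to prove if $P$ is idle.

In case (1), the point $x$ is bad with probability at most $b/m$; this probability is zero if $P$ is a singleton. A good $x$ has at most $t$ neighbors outside $\Cg$, by (N). Hence $y\notin\Cg$ with probability at most
\[
\frac bm+\frac t{4m}\leq\frac{5t}{4m}=\frac1{20J}.
\]
In case (2), a good point outside $C$ has at most $t<4m$ neighbors in $P$. So $\Out(P)\subseteq\Cg\cup B$, and $y\notin\Cg$ with probability at most $b/(4m)$.

Condition (N) is symmetric in $\Cg$ and the set of good points outside $C$. Exchanging these two sets gives the statement for outer parts.
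\end{claimproof}

Under the hypotheses of the claim, let $X$ be the union of the inner parts. For $i\leq J$ we have $\pi_Q^i(X)\geq19/20$ if $Q$ is inner, and $\pi_Q^i(X)\leq1/20$ if $Q$ is outer. Two such distributions are at distance at least $9/10>2\cdot\frac25$. Thus no ball contains both an inner and an outer part, and every merge preserves purity. Condition (1) follows by induction.

Now consider the end of level $\theta_C$, when no merge is available. Suppose, for a contradiction, that there are at least two inner parts. Since $15m\leq4500\,t\ln(2n/t)$, the graph $G_{\theta_C}[\Cg]$ is $(15m,15m)$-robust. In particular all of its degrees exceed $15m$, as otherwise one vertex could be split from the rest.

\begin{claim}\label{cl:active}
No inner part is idle.
\end{claim}

\begin{claimproof}
Suppose that $P$ is inner and idle. By the degree bound $P$ is not a singleton, so $|P|\geq2m$, $|\In(P)|<m$ and $|\Out(P)|<4m$. Put
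\[
A\coloneqq(P\cap\Cg)\setminus\In(P),\qquad A'\coloneqq\Cg\setminus(P\cup\Out(P)).
\]
These sets cover all but fewer than $5m$ points of $\Cg$, and each point of either has fewer than $4m$ neighbors in the other. Also $A\neq\emptyset$, because $|P\cap\Cg|\geq2m-b\geq m$. Robustness forces $A'=\emptyset$, and therefore $|\Cg\setminus P|<4m$.

Let $Q$ be another inner part. Each good point of $Q$ has more than $11m$ neighbors in $P$, and at most $4m+t\leq5m$ neighbors outside $P$. So all good points of $Q$ lie in $\In(Q)$. There are at least $\min\{|Q|,m\}$ of them, so the step from $Q$ falls under case (1), and
\[
\tv(\pi_Q^1,\pi_P^0)\leq1-M(Q,P)\leq\frac bm+\frac5{16}\leq\frac1{25}+\frac5{16}<\frac25.
\]
Then $\ball(P,0)$ contains $P$ and $Q$, and a merge is available. This is a contradiction.
\end{claimproof}

For inner $P$, let $\tM(P,\cdot)$ be $M(P,\cdot)$ conditioned on reaching an inner part. Define $\tpi_P^j$ in the same way as $\pi_P^j$, with $\tM$ in place of $M$. By Claim~\ref{cl:leak}, the two walks can be coupled so that they separate with probability at most $1/(20J)$ at each step. Hence
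\begin{equation}\label{eq:coupling}
\tv(\tpi_P^j,\pi_P^j)\leq1/20\qquad(0\leq j\leq J).
\end{equation}
Let $h_j$ be the minimum of $H(\tpi_P^j)$ over all inner parts $P$.

\begin{claim}\label{cl:growth}
For $0\leq j<J$ we have $h_{j+1}\geq h_j+1/12$.
\end{claim}

\begin{claimproof}
Let $P$ be inner and let $\ball=\ball(P,j+1)$. Since no merge is available, either $\ball=\{P\}$ or $\ball$ covers fewer than $2m$ points. By Claim~\ref{cl:active}, a step from $P$ leaves $P$ and chooses each point with probability at most $1/(4m)$. In both cases $M(P,\ball)\leq1/2$, and so $\tM(P,\ball)\leq10/19$.

For an inner part $Q\notin\ball$ we have $\tv(\pi_Q^j,\pi_P^{j+1})>2/5$. By~\eqref{eq:coupling}, this gives $\tv(\tpi_Q^j,\tpi_P^{j+1})>3/10$. Applying~\eqref{eq:entropy} to the mixture $\tpi_P^{j+1}=\sum_Q\tM(P,Q)\tpi_Q^j$, we obtain
\[
H(\tpi_P^{j+1})\geq h_j+\frac9{19}\cdot2\cdot\Big(\frac3{10}\Big)^2>h_j+\frac1{12}.
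\]
Now take the minimum over $P$.
\end{claimproof}

For inner $P$, the distribution $\tpi_P^1$ gives mass at most $1/(2m)$ to every point. This is clear for a point in a part of size at least $2m$, and a singleton receives at most $\frac{20}{19}\cdot\frac1{4m}$. Thus $h_1\geq\ln(2m)>\ln t$, and Claim~\ref{cl:growth} yields
\[
h_J>\ln t+\frac{J-1}{12}\geq\ln n.
\]
No distribution on $n$ points has such an entropy. So there is only one inner part, which is condition (2).
\end{proof}

\section{Hardness}\label{sec:hardness}

For noise $(1,0)$, Theorem~\ref{thm:threshold} needs redundancy $(1,0)$, while Theorem~\ref{thm:main} needs redundancy of order $\log n$. We now show that an efficient algorithm must ask for a redundancy that grows with $n$.

We use two known results. The \emph{sensitivity} of a Boolean function on a cube is the maximum, over all inputs, of the number of coordinates whose individual flip changes the value.
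\begin{itemize}
\item (Simon~\cite{Simon}) A Boolean function of sensitivity at most $\rho$ depends on at most $\rho4^\rho$ coordinates.
\item (Valiant and Vazirani~\cite{VV}) Suppose that a randomized polynomial time algorithm finds, with probability at least $2/3$, the satisfying assignment of every 3-CNF formula that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$.
\end{itemize}

\begin{theorem}\label{thm:hard}
Fix $\rho\geq1$. Suppose that a randomized polynomial time algorithm has the following guarantee: for every graph and every $(1,0;\rho,\rho)$-stable target with two clusters, with probability at least $2/3$ it outputs a hierarchy with a pruning of error less than $1/7$. Then $\mathsf{NP}=\mathsf{RP}$.
\end{theorem}

Put $D\coloneqq\rho4^\rho$. Let $\varphi$ be a 3-CNF formula with a unique satisfying assignment $z$. For each set $W$ of at most $4D$ variables, let $\Sigma_W$ be the set of assignments to $W$ that satisfy all clauses whose variables lie in $W$. For $W'\subseteq W$ there is a restriction map $\res\colon\Sigma_W\to\Sigma_{W'}$.

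\begin{definition}\label{def:reduction}
A \emph{test} is a pair $(W,g)$ with $g\colon\Sigma_W\to\{0,1\}$. Its \emph{value} is $g(z|_W)$. A \emph{star} is a tuple of tests $(u_0;u_1,\dots,u_{\rho+1})$ of one of two kinds:
\begin{itemize}
\item[(S1)] $u_0=(W,g)$ and $u_i=(W,g_i)$, where $g_i$ differs from $g$ exactly at $\sigma_i$, for distinct $\sigma_1,\dots,\sigma_{\rho+1}\in\Sigma_W$;
\item[(S2)] $u_0=(W',g)$ and $u_1=\dots=u_{\rho+1}=(W,g\circ\res)$, where $W'\subsetneq W$.
\end{itemize}
A \emph{graph for $\varphi$} is built as follows. Take disjoint cliques $Y_u$, one for each test $u$, each with at least $3\rho+1$ points. For each star, choose points $x_i\in Y_{u_i}$ for $0\leq i\leq\rho+1$, and join $x_0$ to $x_1,\dots,x_{\rho+1}$. Make $\rho+1$ such copies of each star. The cliques are taken large enough that no point is chosen twice in the whole construction. For $e\in\{0,1\}$, let $C_e$ be the union of the cliques of the tests with value $e$.
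\end{definition}

Since $\rho$ is fixed, there are polynomially many tests and stars. The graph can be built without knowing $z$.

\begin{lemma}\label{lem:robust}
In any graph for $\varphi$, the subgraphs induced on $C_0$ and $C_1$ are $(\rho,\rho)$-robust.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In each star, at most one of $u_1,\dots,u_{\rho+1}$ differs in value from $u_0$. So each point has at most one neighbor on the other side of the partition $\{C_0,C_1\}$. By Lemma~\ref{lem:robust}, this target is $(1,0;\rho,\rho)$-stable.

Fix a variable $v$. Let $X_0$, $X_1$ and $X_2$ be the cliques of the three tests
\[
(\emptyset,1),\qquad(\{v\},\sigma\mapsto\sigma(v)),\qquad(\{v\},\sigma\mapsto1-\sigma(v)).
\]
Give them a common size $s$ that is at least twice the total size of the other cliques, so that $s\geq2n/7$. If $z(v)=1$, then $C_1$ contains $X_0\cup X_1$ and misses $X_2$. If $z(v)=0$, it contains $X_0\cup X_2$ and misses $X_1$. By Lemma~\ref{lem:three}, when the algorithm succeeds, its hierarchy has a member that selects $1$ if and only if $z(v)=1$. Repeating the algorithm and taking a majority vote, for each variable in turn, finds $z$ with probability at least $2/3$ in polynomial time.
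\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Suppose that the subgraph induced on $C_e$ has a $(\rho,\rho)$-split. We will produce a second satisfying assignment.

By Example~\ref{ex:cliques}, each clique in $C_e$ meets exactly one side of the split. Recording the side defines a non-constant function $F$ from the tests with value $e$ to $\{0,1\}$. Consider a star all of whose tests have value $e$. One of its $\rho+1$ disjoint copies is entirely covered by the split, and the center of that copy has at most $\rho$ neighbors on the other side. Hence $F(u_i)=F(u_0)$ for some $i\geq1$.

The tests on $W$ with value $e$ form a Boolean cube with coordinate set $\Sigma_W\setminus\{z|_W\}$. Let $F_W$ be the restriction of $F$ to this cube, and let $L_W$ be the set of coordinates on which $F_W$ depends. By (S1), $F_W$ has sensitivity at most $\rho$, so $|L_W|\leq D$. By (S2),
\begin{equation}\label{eq:minor}
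F_{W'}(g)=F_W(g\circ\res)\qquad(W'\subseteq W).
\end{equation}
Flipping $g$ at one assignment changes $g\circ\res$ only at the extensions of that assignment. Therefore
\begin{equation}\label{eq:lists}
L_{W'}\subseteq\res(L_W)\qquad(W'\subseteq W).
\end{equation}

\begin{claim}
There is a set $U$ of at most $4D-3$ variables such that $|L_W|=|L_U|\geq1$ for every $W\supseteq U$ with $|W\setminus U|\leq3$.
\end{claim}

\begin{claimproof}
If every $F_W$ were constant, then $F$ would be constant, by~\eqref{eq:minor} with $W'=\emptyset$. So $L_W\neq\emptyset$ for some $W$. The set $L_W\cup\{z|_W\}$ has at most $D+1$ elements. Choose $W_0\subseteq W$ with $|W_0|\leq D$ on which these elements have distinct restrictions. Such a set is found by repeatedly adding a variable that separates two elements not yet separated. As $g$ ranges over the tests on $W_0$ with value $e$, the function $g\circ\res$ takes every possible pattern of values on $L_W$. By~\eqref{eq:minor}, $F_{W_0}$ is not constant, so $|L_{W_0}|\geq1$.

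By~\eqref{eq:lists}, adding variables cannot decrease the size of $L$. Starting from $W_0$, add up to three variables at a time for as long as this increases the size of $L$. There are at most $D-1$ such additions. The final set $U$ has at most $D+3(D-1)$ variables and has the required property.
\end{claimproof}

Call $W$ \emph{near} if $W\supseteq U$ and $|W\setminus U|\leq3$. For near $W$, the claim and~\eqref{eq:lists} show that restriction is a bijection from $L_W$ to $L_U$. Fix $\sigma\in L_U$, and let $\sigma_W$ be its unique extension in $L_W$. If $W'\subseteq W$ are both near, then by~\eqref{eq:lists} some element of $L_W$ extends $\sigma_{W'}$. That element extends $\sigma$, so it is $\sigma_W$.

It follows that the assignment $z'(v)\coloneqq\sigma_{U\cup\{v\}}(v)$ restricts to $\sigma_W\in\Sigma_W$ on every near $W$. The variables of any clause lie in a near set, so $z'$ satisfies $\varphi$. But $z'|_U=\sigma\neq z|_U$, which contradicts the uniqueness of $z$.
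\end{proof}

\section{Discussion}

Outliers and corrupted similarities have the same statistical price, namely an equal amount of redundancy, but only the latter make the problem computationally hard. The exact overhead needed for efficient recovery remains open: Theorems~\ref{thm:main} and~\ref{thm:hard} show that it is unbounded and at most logarithmic. We have not optimized the constant $4500$. For average stability, the other property mentioned in~\cite{BLG}, we have shown only that some additional assumption is necessary (Remark~\ref{rem:literal}).

\end{document}
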